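\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{Optimal market making with persistent order flow\\ over an unbounded horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study Jusselin's model of a market maker facing Hawkes order flows. On a fixed horizon we solve it for every locally integrable kernel and every rate function of linear growth, using the integral form of the Hamilton-Jacobi-Bellman (HJB) equation. Our main result removes the fixed horizon. It assumes a quadratic running penalty on the inventory, a positive nondecreasing Lipschitz rate function, and a bounded nonnegative subcritical kernel $K$ with $K(s)=O(s^{-1-\alpha})$ for some $\alpha>0$, however small. We prove a Lipschitz estimate for the value function that is uniform in the horizon $T$ and in the discount rate $r\in[0,1]$. We then solve the ergodic HJB equation and obtain stationary quotes that attain the best long-run profit rate $\eta$. For linear Hawkes processes the undiscounted value falls short of $\eta T$ by an amount of exact order $\int_0^\infty\min(s,T)K(s)\dd s$, up to an additive constant. These conclusions fail for supercritical linear flows.
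\end{abstract}

\noindent\textbf{Keywords:} Hawkes processes, market making, long memory, ergodic control, coupling.

\section{Introduction}

A market maker earns the spread on each trade and bears the risk of the inventory that trades leave behind. When market orders are self-exciting, a trade also brings future business. Empirical excitation kernels decay like $s^{-1-\alpha}$ with $\alpha$ well below one, see \cite{BJM,HBB}, so this future business arrives after a delay with infinite mean. A trading session is very long compared with the time between two orders. It is therefore natural to ask whether optimal quotes remain stable as the session lengthens, and whether a rule that ignores the closing time can be optimal.

For Poisson order flows \cite{AS} and bounded inventory the answer is known. The value grows linearly, with a bounded correction, and the quotes become stationary, see \cite{GLFT,GM} and the ergodic formulation in \cite{CSST}. Self-excitation with exponential kernels is treated in \cite{CJR}. The closest work to ours is that of Jusselin \cite{J}. For a bounded, integrable, completely monotone kernel and a fixed horizon, Theorem 2.1 of \cite{J} identifies the value function as the unique viscosity solution with polynomial growth of an infinite-dimensional HJB equation, and gives an optimal feedback. Its a priori estimates come from Gr\"onwall's lemma and depend on the horizon. Later work has concentrated on Markovian approximation and learning \cite{KT,BMY,APZ}. In particular, Khabou and Talbi \cite{KT} approximate the value for general integrable kernels, with constants exponential in the horizon. To our knowledge the long-run average problem has not been solved for order flows with long memory.

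We use the model of \cite{J}. The processes $N^a$ and $N^b$ count the orders executed at the ask and at the bid, and the inventory satisfies $\dd i_s=\dd N^b_s-\dd N^a_s$. The price solves $\dd P_s=\beta(s,P_s)\dd s+\sigma\dd B_s$, with $\beta$ Lipschitz. When the market maker posts predictable spreads $\delta^a,\delta^b\ge0$, the intensity of $N^j$ is
\[
\lambda^j_s=e^{-\frac k\sigma\delta^j_s}\Lambda^j_s,\qquad \Lambda^j_s=\Phi\Big(\int_{(0,s)}K(s-v)\dd N^j_v\Big),\qquad j\in\{a,b\}.
\]
Her problem is
\begin{equation}\label{eq:problem}
\sup_\delta\ \E\Big[e^{-rT}G(i_T,P_T)+\int_0^Te^{-rs}\big(g(i_s,P_s)\dd s+\delta^a_s\dd N^a_s+\delta^b_s\dd N^b_s\big)\Big].
\end{equation}
Multiplying $\delta$, $g$ and $G$ by $k/\sigma$, we take $k/\sigma=1$ from now on. We also allow $\delta^j=\infty$, meaning that the quote is withdrawn. This does not change the value, because the optimal spreads turn out to be finite.

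We improve Theorem 2.1 of \cite{J} in two ways.
\begin{enumerate}
\item On a fixed horizon the kernel need only be locally integrable. It may be singular, non-monotone or of either sign. For $\Phi$ of linear growth the HJB equation, in integral form, has a unique solution with polynomial growth, and the optimal control is unique wherever orders can arrive (Theorem \ref{th:finite}).
\item The horizon can be sent to infinity without discounting (Theorem \ref{th:main}). This is our main result. It concerns the objective $G=0$, $g=-\varphi i^2$ of \cite[Section 4]{J}, with no inventory limit. The rate function is positive, nondecreasing and Lipschitz, and the kernel is bounded, nonnegative, subcritical and $O(s^{-1-\alpha})$ for some $\alpha>0$. We obtain estimates uniform in $T$, a solution of the ergodic HJB equation and optimal stationary quotes. For linear Hawkes processes, the expansion $\eta T+O(1)$ of the Poisson case holds if and only if $K$ has a finite first moment.
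\end{enumerate}

The first point adapts the iteration on the number of jumps that is classical for piecewise deterministic processes \cite{D}. For the second we use the vanishing discount method, the Poisson embedding of \cite{BM} and the cluster representation of \cite{HO}. The difficulty is the uniform estimate. In infinite-dimensional ergodic control such estimates usually come from dissipativity \cite{FHT}, or from a coupling that succeeds exponentially fast \cite{DHT}. Here the inventory has no restoring force of its own, and the memory fades only polynomially. We construct a coupling adapted to this situation, and prove the Lipschitz estimate and the stability of the optimal inventory together, by induction on the horizon.

Section \ref{sec:finite} treats a fixed horizon and Section \ref{sec:long} the long run. The proofs are in Section \ref{sec:proofs}. Appendix \ref{app} collects the estimates on Hawkes processes that they use.

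\section{Solving the problem on a fixed horizon}\label{sec:finite}

In this section we work under the following conditions.

\medskip\noindent\textbf{Assumption F.} The kernel $K:\R_+\to\R$ is locally integrable. The function $\Phi:\R\to\R_+$ is Borel and $\Phi(y)\le C(1+|y|)$. The functions $g,G$ are continuous with polynomial growth, and $r\ge0$.

\subsection{The state space}

Only the restriction of $K$ to $[0,T]$ matters, so we may suppose $K\in L^1(\R_+)$. As in \cite{J}, the state records the future excitation due to past orders. We call it the \emph{memory}, and we measure time from the present. Let $S_sf=f(s+\cdot)$. A state is
\[
x=(p,i,\theta)\in\R\times\mathbb Z\times L^1(\R_+)^2,\qquad \|x\|=|p|+|i|+\|\theta\|_1,\qquad \|\theta\|_1=\|\theta^a\|_1+\|\theta^b\|_1 .
\]
The process $X=(P,i,\theta)$ started from $x$ at time $t$ satisfies
\[
\theta^j_s=S_{s-t}\theta^j+\int_{(t,s]}S_{s-v}K\,\dd N^j_v,\qquad \Lambda^j_s=\Phi\big(\theta^j_{s-}(0)\big).
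\]
Here $f(0)$ means $\limsup_n n\int_0^{1/n}f$, replaced by $0$ if it is infinite. This is a Borel function of $f$, and $(S_sf)(0)=f(s)$ for almost every $s$. If no order arrives, the state at time $s$ is $x^t_s=(P^{t,p}_s,i,S_{s-t}\theta)$. An order on side $j$ moves $x$ to $x^{+j}$, where
\[
x^{+a}=(p,i-1,\theta^a+K,\theta^b),\qquad x^{+b}=(p,i+1,\theta^a,\theta^b+K).
\]
We write $J(t,x;\delta)$ for the expected reward on $[t,T]$, discounted to time $t$.

\subsection{The Hamilton-Jacobi-Bellman equation in integral form}

Set
\[
H(I)=\sup_{\delta\ge0}e^{-\delta}(\delta+I)=\begin{cases}e^{I-1},&I\le1,\\ I,&I\ge1,\end{cases}\qquad \Psi(\delta,I)=H(I)-e^{-\delta}(\delta+I).
\]
The function $H$ is positive, nondecreasing and $1$-Lipschitz. The function $\Psi$ is nonnegative and vanishes only at $\delta=(1-I)_+$. For a function $u$ of the state let
\[
D_ju(x)=u(x^{+j})-u(x),\qquad \cH u(x)=g(i,p)+\sum_j\Phi\big(\theta^j(0)\big)H\big(D_ju(x)\big).
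\]
Integrating the HJB equation of \cite{J} along $x^t_s$ gives
\begin{equation}\label{eq:HJB}
U(t,x)=\E\Big[e^{-r(T-t)}G(i,P^{t,p}_T)+\int_t^Te^{-r(s-t)}\cH U(s,x^t_s)\dd s\Big].
\end{equation}

\subsection{Existence and uniqueness of the optimal control}

We first solve the problem in which trading stops after $n$ orders, and then let $n$ grow. A verification argument gives uniqueness. The details are in Section \ref{sec:prooffinite}.

\begin{theorem}\label{th:finite}
Let Assumption F hold.
\begin{itemize}
\item[(i)] Equation \eqref{eq:HJB} has a unique Borel solution $U$ with polynomial growth, and $U=\sup_\delta J(\cdot\,;\delta)$.
\item[(ii)] For every control $\delta$,
\[
U(t,x)-J(t,x;\delta)=\E\int_t^Te^{-r(s-t)}\sum_j\Lambda^j_s\Psi\big(\delta^j_s,D_jU(s,X_{s-})\big)\dd s .
\]
\item[(iii)] The feedback $\delta^{*,j}_s=(1-D_jU(s,X_{s-}))_+$ is optimal. Every optimal control satisfies this relation $\dd s\otimes\dd\Pp$-almost everywhere on $\{\Lambda^j>0\}$.
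\end{itemize}
\end{theorem}

\section{How to quote in the long run}\label{sec:long}

\subsection{The ergodic equation}

We now specify the objective and impose a stability condition on the order flow.

\medskip\noindent\textbf{Assumption L.} We have $G=0$ and $g(i,p)=-\varphi i^2$ with $\varphi>0$. The function $\Phi$ is nondecreasing and $1$-Lipschitz, and $\mu=\Phi(0)>0$. For some $\alpha>0$,
\[
0\le K(s)\le C(1+s)^{-1-\alpha},\qquad \rho=\|K\|_1<1 .
\]

Only the values of $\Phi$ on $\R_+$ matter, and we set $\Phi=\mu$ on $\R_-$. An $L$-Lipschitz function with $L\|K\|_1<1$ reduces to this case by rescaling $K$. The price plays no role and is dropped from the state. We work on the invariant set
\[
\cS=\{(i,\theta):\ i\in\mathbb Z,\ \theta^a,\theta^b\in L^1\cap L^\infty,\ \theta^a,\theta^b\ge0\},\qquad W(\theta)=1+\|\theta^a\|_\infty+\|\theta^b\|_\infty .
\]
It contains every state that can be reached from the empty state $0=(0,0,0)$. Let $V^r_T$ be the value at time $0$ for horizon $T$ and discount rate $r$, so that $U(t,\cdot)=V^r_{T-t}$. Let $J_T(x;\delta)$ be the undiscounted expected reward on $[0,T]$.

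Write $S_sx=(i,S_s\theta)$. The ergodic HJB equation, for a constant $\eta$ and a function $h$, is
\begin{equation}\label{eq:erg}
h(x)+\eta s=h(S_sx)+\int_0^s\cH h(S_vx)\dd v,\qquad x\in\cS,\ s\ge0 .
\end{equation}
The length of the memory is measured by
\[
\kappa(T)=\int_0^\infty\min(s,T)K(s)\dd s=\int_0^T\bar K(s)\dd s,\qquad \bar K(s)=\int_s^\infty K(v)\dd v .
\]
Note that $\kappa(T)=o(T)$.

\subsection{Existence of optimal stationary quotes}

The proof rests on a comparison of two market makers whose inventories differ by one unit. The second can close the gap by refusing a trade. She then loses the orders that this trade would have triggered, which opens a new gap. If she answered each lost order by another refusal, the bound on the number of discrepancies would be a branching process of mean $2\rho$, which is useless for $\rho\ge1/2$.

Instead she waits after each refusal until most of its effect has been felt, and she acts only when her inventory is, or is about to become, at least as costly as the other's. The lost orders all push the gap in the same direction as the refusal. For this reason the number of refusals has moments of all orders for every $\rho<1$. The part of the effect that arrives after the waiting period is small, and the induction on the horizon takes care of it.

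\begin{theorem}\label{th:main}
Let Assumption L hold. There is an exponent $q_0$ such that, with $\omega(x)=i^2+W(\theta)^{q_0}$, the following statements hold. The constants depend only on $\Phi$, $K$, $\varphi$ and on their subscripts.
\begin{itemize}
\item[(i)] For all $T>0$, $r\in[0,1]$ and $x,x'\in\cS$,
\begin{equation}\label{eq:lip}
|V^r_T(x)-V^r_T(x')|\le C\big(\omega(x)+\omega(x')\big)\big(|i-i'|+\|\theta-\theta'\|_1\big).
\end{equation}
The optimal spreads in state $x$ are at most $C\omega(x)$. The optimal process started from $x$ satisfies $\|\omega(X_s)\|_{L^q}\le C_q\,\omega(x)$ for all $s\le T$ and $q\ge1$.
\item[(ii)] Equation \eqref{eq:erg} has a solution $(\eta,h)$ such that $\eta>0$, $h(0)=0$, $h$ is nondecreasing in $\theta$, $h$ satisfies \eqref{eq:lip}, and (iii)--(v) hold.
\item[(iii)] Let $\delta^\infty_j=(1-D_jh)_+$. For all $x\in\cS$ and $T>0$,
\[
\eta T-C_x\big(1+\kappa(T)\big)\le J_T(x;\delta^\infty)\le V^0_T(x)\le\eta T+C_x .
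\]
Hence $\eta=\sup_\delta\limsup_{T\to\infty}J_T(x;\delta)/T$, and the stationary feedback $\delta^\infty$ attains this supremum from every initial state.
\item[(iv)] Let $\delta^T$ and $X^T$ be the optimal control and state for horizon $T$ and $r=0$, started from $x\in\cS$. Then
\[
\lim_{T\to\infty}\frac1T\,\E\int_0^T\big|\delta^T_s-\delta^\infty(X^T_s)\big|^2\dd s=0 .
\]
\item[(v)] Suppose also that, for some $c>0$, $\Phi(y)-\Phi(y')\ge c(y-y')$ whenever $y\ge y'\ge0$. Then for each $x\in\cS$ there is $c_x>0$ such that, for all $T>0$,
\[
c_x\kappa(T)-C_x\le\eta T-V^0_T(x)\le C_x\big(1+\kappa(T)\big).
\]
\end{itemize}
\end{theorem}

Point (v) applies to linear Hawkes processes, $\Phi(y)=\mu+y$. It shows that $V^0_T(x)-\eta T$ is bounded if and only if $\int_0^\infty sK(s)\dd s<\infty$. If $K(s)$ is of exact order $s^{-1-\alpha}$ at infinity, the shortfall is of order $T^{1-\alpha}$ for $\alpha<1$ and $\log T$ for $\alpha=1$.

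\subsection{The role of subcriticality}

The threshold $1$ in the condition $\rho<1$ cannot be raised.

\begin{proposition}\label{prop:super}
Let $\Phi(y)=\mu+y$ on $\R_+$, and let Assumption L hold except for the condition on $\rho$. If $\rho\le1$, then $0\le V^0_T(0)\le2\mu T$. If $\rho>1$, then $\limsup_{T\to\infty}T^{-1}\log V^0_T(0)>0$.
\end{proposition}

We do not know whether Theorem \ref{th:main} holds for $\rho=1$, and we do not claim that $h$ is unique.

\section{Proofs}\label{sec:proofs}

\subsection{The probability space and a Dynkin formula}

We use a filtered probability space carrying the Brownian motion $B$ and two independent Poisson measures $\pi^a,\pi^b$ on $\R_+^2$ with Lebesgue intensity. A control is a predictable process with values in $[0,\infty]^2$. The process $N^j$ counts the points $(s,z)$ of $\pi^j$ with $z\le\lambda^j_s$. It is constructed one order at a time, and so are closed-loop controls. By Lemma \ref{lem:finitemom} there is no explosion. We put $N=N^a+N^b$.

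By compensation we may replace $\delta^j\dd N^j$ by $\delta^j\lambda^j\dd s$ in the reward. The reward rate is then
\[
\ell_s=g(i_s,P_s)+\sum_j\delta^j_s\lambda^j_s,\qquad\text{with }0\le\delta^j\lambda^j\le\Lambda^j-\lambda^j .
\]

\begin{lemma}\label{lem:dynkin}
Let $u$ and $f$ be Borel, with $|u|\le C(1+\|x\|)^q$ and $|f|\le C(1+|\theta^a(0)|+|\theta^b(0)|)(1+\|x\|)^q$. Suppose that for all $(t,x)$
\[
u(t,x)=\E\Big[e^{-r(T-t)}u(T,x^t_T)+\int_t^Te^{-r(s-t)}f(s,x^t_s)\dd s\Big].
\]
Let $\tau\le\tau'\le T$ be stopping times. Let $X$ be a controlled process started at $\tau$ from an $\cF_\tau$-measurable state whose norm has all moments. Then
\[
e^{-r\tau}u(\tau,X_\tau)=\E\Big[e^{-r\tau'}u(\tau',X_{\tau'})+\int_\tau^{\tau'}e^{-rs}\Big(f-\sum_j\lambda^j_sD_ju\Big)(s,X_s)\dd s\,\Big|\,\cF_\tau\Big].
\]
\end{lemma}

\begin{proof}
Let $T_0=\tau$, and let $T_1,T_2,\dots$ be the subsequent order times, capped at $\tau'$. Let $\hat X_{n+1}$ be the state reached at $T_{n+1}$ from $X_{T_n}$ without any order. Apply the hypothesis at $(T_n,X_{T_n})$ and at $(T_{n+1},\hat X_{n+1})$. The strong Markov property of $P$ gives
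\[
e^{-rT_n}u(T_n,X_{T_n})=\E\Big[e^{-rT_{n+1}}u(T_{n+1},\hat X_{n+1})+\int_{T_n}^{T_{n+1}}e^{-rs}f(s,X_s)\dd s\,\Big|\,\cF_{T_n}\Big].
\]
Sum over $n$. The discounted differences $u(T_{n+1},X_{T_{n+1}})-u(T_{n+1},\hat X_{n+1})$ add up to $\sum_j\int_{(\tau,\tau']} e^{-rs}D_ju(s,X_{s-})\dd N^j_s$, which we compensate. Lemma \ref{lem:finitemom} provides the integrability needed for both steps.
\end{proof}

Under Assumption L we have $W(\theta_s)\le W(\theta)+\|K\|_\infty N_s$. The same proof therefore applies to functions on $\cS$ whose growth is polynomial in $\|x\|+W(\theta)$.

\subsection{Proof of Theorem \ref{th:finite}}\label{sec:prooffinite}

\paragraph{Verification.} Let $U$ be a Borel solution of \eqref{eq:HJB} with polynomial growth. Since
\[
\cH U-\sum_j\lambda^jD_jU=\ell+\sum_j\Lambda^j\Psi(\delta^j,D_jU),
\]
Lemma \ref{lem:dynkin} gives (ii). This implies (iii), and shows that $U$ is the value function, hence unique. The lemma also gives
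\begin{equation}\label{eq:dpp}
e^{-r\tau}U(\tau,X_\tau)\ge\E\Big[e^{-r\tau'}U(\tau',X_{\tau'})+\int_\tau^{\tau'}e^{-rs}\ell_s\dd s\,\Big|\,\cF_\tau\Big]
\end{equation}
for every control, with equality for $\delta^*$.

\paragraph{Existence.} Let $U^0$ be the reward obtained by withdrawing both quotes. Given a Borel function $U^n$ with polynomial growth, consider the map
\[
\mathcal Tu(t,x)=U^0(t,x)+\E\int_t^Te^{-r(s-t)}\sum_j\Phi\big(\theta^j(s-t)\big)H\Big(U^n\big(s,(x^t_s)^{+j}\big)-u(s,x^t_s)\Big)\dd s .
\]
It is nonincreasing and $\mathcal Tu\ge U^0$. So all the iterates $u_k=\mathcal T^kU^0$ lie between $U^0$ and $\mathcal TU^0$, which have polynomial growth. As $H$ is $1$-Lipschitz,
\[
|u_{k+1}-u_k|(t,x)\le\frac1{k!}\Big(\int_0^{T-t}\sum_j\Phi(\theta^j(s))\dd s\Big)^k\sup_{t\le s\le T}\E|u_1-u_0|(s,x^t_s).
\]
Thus $u_k$ converges pointwise to a fixed point $U^{n+1}$, which is Borel with polynomial growth.

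Apply the verification argument to $U^{n-k}$ between the $k$-th and the $(k+1)$-th order. It shows that $U^n$ is the value over controls that withdraw both quotes after $n$ orders. Truncating a control in this way changes its reward only on $\{N_T\ge n\}$. By Lemma \ref{lem:finitemom} and Markov's inequality,
\[
\big|U^n(t,x)-\sup_\delta J(t,x;\delta)\big|\le C(1+\|x\|)^q/n
\]
for some $C,q$ independent of $n$. Hence the value function is Borel with polynomial growth. Dominated convergence in the equation for $U^{n+1}$ shows that it solves \eqref{eq:HJB}.\qed

\subsection{Proof of Theorem \ref{th:main} (i)}

Fix $r\in[0,1]$ and write $V_T=V^r_T$, with $V_T=0$ for $T\le0$. Decreasing $\alpha$ if necessary, assume $\alpha\le1$. For a constant $M\ge1$ to be chosen, set
\[
\eps=\frac\alpha{1000},\qquad\gamma=\frac{\eps^2}2,\qquad Y_0(\theta)=MW(\theta)^{1/\eps},\qquad Y(x)=i^2+Y_0(\theta).
\]
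Then $W\le Y_0^\eps$. We write $W$ for the initial value $W(\theta)$ and $W_s$ for $W(\theta_s)$. \emph{Until $M$ is chosen, constants $C$ do not depend on $M$, $T$, $r$ or the state.} The induction hypothesis is
\[
\mathbf P(T):\qquad V_{T'}(i,\theta)-V_{T'}(i,\theta')\le Y(i,\theta)^{1+\eps}\|\theta-\theta'\|_1\quad\text{for }T'\le T,\ (i,\theta)\in\cS,\ 0\le\theta'\le\theta .
\]
Clearly $\mathbf P(0)$ holds. We show in five steps that $\mathbf P(T-1)$ implies $\mathbf P(T)$ if $M$ is large.

\subsubsection{Dependence on the memory}

\begin{lemma}\label{lem:memory}
Let $(i,\theta),(i,\theta')\in\cS$ and let $X$ be the optimal process started from $(i,\theta)$. Put $\theta'_s=\theta_s+S_s(\theta'-\theta)$ and $X'_s=(i_s,\theta'_s)$. Then
\begin{equation}\label{eq:memory}
V_T(i,\theta)-V_T(i,\theta')\le\E\int_0^Te^{-rs}\sum_j\Big[\Phi\big(\theta^j_s(0)\big)-\Phi\big(\theta'^j_s(0)\big)\Big]H\big(D_jV_{T-s}(X'_s)\big)\dd s .
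\end{equation}
In particular $V_T$ is nondecreasing in $\theta$.
\end{lemma}

\begin{proof}
Write $I^j_s=D_jV_{T-s}(X'_s)$. Lemma \ref{lem:dynkin}, applied along $X$ to $u(s,i,\vartheta)=V_{T-s}(i,\vartheta+S_s(\theta'-\theta))$, gives
\[
V_T(i,\theta')=\E\int_0^Te^{-rs}\Big(-\varphi i_s^2+\sum_j\big[\Phi(\theta'^j_s(0))H(I^j_s)-\lambda^j_sI^j_s\big]\Big)\dd s .
\]
Subtract this from $V_T(i,\theta)=\E\int_0^Te^{-rs}\ell_s\dd s$ and use $\lambda^j(\delta^j+I^j)\le\Lambda^jH(I^j)$. If $\theta\le\theta'$, the right side of \eqref{eq:memory} is nonpositive.
\end{proof}

\subsubsection{Dependence on the inventory}

This is the main step. The exponent of $Y_0$ below is smaller than one, and the inventory appears only if the shift moves it away from zero.

\begin{lemma}\label{lem:inventory}
Assume $\mathbf P(T-1)$. For $(i,\theta)\in\cS$ and $d=\pm1$,
\[
V_T(i,\theta)-V_T(i+d,\theta)\le C\big((di)_+^2+Y_0(\theta)^{1-20\eps}\big).
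\]
\end{lemma}

\begin{proof}
Set $\iota=(di)_+$, $w=\iota^2+Y_0(\theta)$ and $R=w^{1/4}\ge1$. Then $W^2R^2\le w^{1/2+2\eps}\le w$. A \emph{leader} starts from $(i,\theta)$ and quotes optimally. Her state is $X_s=(i_s,\theta_s)$. A \emph{follower} starts from $(i+d,\theta)$ and is driven by the same Poisson measures. An order is \emph{unmatched} if only one of them receives it.

\medskip\noindent\emph{(a) The follower's strategy.} It runs in cycles, with $t_0=0$ and $d_0=d$. At time $t_n$ the follower is in state $(i_{t_n}+d_n,\theta_{t_n})$. We stop at the first index $\nu$ such that $d_\nu=0$ or $t_\nu=T$. We describe a cycle with $d_n>0$. For $d_n<0$, exchange the two sides and reverse the sign of the inventories.

Let $m_n=-\lfloor d_n/2\rfloor-1$, so that
\begin{equation}\label{eq:gain}
(m+d_n)^2-m^2\le-1\qquad\text{for every integer }m\le m_n .
\end{equation}
A cycle has three stages.
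\begin{itemize}
\item \emph{Approach.} While the leader's inventory exceeds $m_n$, the follower posts a zero ask spread and withdraws her bid.
\item \emph{Waiting.} Once the leader's inventory is at most $m_n$, the follower copies the leader's spreads, except that she withdraws her bid whenever that inventory equals $m_n$.
\item \emph{Relaxation.} Let $\tau_n$ be the time of the first unmatched order of the cycle, capped at $T$. It interrupts either of the previous stages. From $\tau_n$ to $t_{n+1}=(\tau_n+R)\wedge T$ the follower copies the leader's spreads.
\end{itemize}
At $t_{n+1}$ we replace the follower's memory by the leader's. The cost of this replacement is counted in (c).

Before $\tau_n$ the two memories agree. The leader's inventory does not increase during the approach, and it stays at most $m_n$ during the waiting stage. Therefore, during the approach and just before an unmatched order at $\tau_n$,
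\begin{equation}\label{eq:range}
m_n\le i_s\le\max(i_{t_n},m_n).
\end{equation}

The unmatched order at $\tau_n$ is an ask order of the follower or a bid order of the leader. By Lemma \ref{lem:copy}, all unmatched orders in the relaxation stage are of the same kind as this one. Each lowers the difference of inventories by one. Let $Z_n\ge1$ be their number, the first included. In both cases $d_n>0$ and $d_n<0$ we obtain
\begin{equation}\label{eq:gap}
|d_{n+1}|=\big||d_n|-Z_n\big|\le\max(|d_n|,Z_n)-1 .
\end{equation}
Let $\xi_n$ be the $L^1$ distance between the memories at $t_{n+1}$, before the replacement, with $\xi_n=0$ if $t_{n+1}=T$. We put $Z_n=1$ if $\tau_n=T$ or $n\ge\nu$. By Lemma \ref{lem:copy}, conditionally on the past at the start of the cycle, $Z_n$ is stochastically dominated by the cluster size $Z$, and the $L^2$ norm of $\xi_n$ is at most $CR^{-125\eps}$.

\medskip\noindent\emph{(b) Number and length of the cycles.} Let $c_0=\prod_{l\ge1}\Pp(Z\le l)$, which is positive. Fix an integer $k\ge1$ and suppose that $\nu>k^2$ and $Z_n\le k$ for all $n<k^2$. By \eqref{eq:gap}, $|d_n|\le k$ for $n\le k^2$. Divide the first $k^2$ cycles into $k$ blocks of length $k$. If the successive values of $Z_n$ in one block are at most $k,k-1,\dots,1$, then \eqref{eq:gap} forces $d_n=0$ at the end of that block, a contradiction. Given the earlier blocks, this pattern has probability at least $c_0$. Hence
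\begin{equation}\label{eq:nu}
\Pp(\nu>k^2)\le(1-c_0)^k+k^2\Pp(Z>k),
\end{equation}
which decays exponentially in $k$.

Next we bound the length of the approach, again for $d_n>0$. Let $k_n=(i_{t_n}-m_n)_+$. During this stage every point of $\pi^a$ of height at most $\mu$ is an order for the follower. It either ends the stage or lowers the leader's inventory. So the stage lasts at most $k_nE_n$, where, given $\cF_{t_n}$, $E_n$ is the mean of $k_n$ independent exponential variables of rate $\mu$. We set $E_n=0$ if $k_n=0$.

Let $\Gamma_0$ be the variable of Lemma \ref{lem:unifmom} for the leader, and define
\[
\Gamma=1+\Gamma_0+\sum_{n<\nu}(Z_n+E_n),\qquad\Xi=\sum_{n<\nu}\xi_n .
\]
The event $\{n<\nu\}$ is known at the start of cycle $n$. Minkowski's inequality and \eqref{eq:nu} therefore give
\begin{equation}\label{eq:Gamma}
\|\Gamma\|_{L^q}\le C_q\ \text{ for all }q\ge1,\qquad\|\Xi\|_{L^2}\le CR^{-125\eps}\le Cw^{-31\eps}.
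\end{equation}
Both $\nu$ and the difference of the two inventories are at most $\Gamma$.

Fix $v\le t_\nu$. Let $\Sigma(v)$ be the time spent in waiting stages up to $v$. Let $I(v)$ be the supremum of $|i_s|$ over the times $s\le v$ that lie in an approach stage or in an interval $[\tau_n,t_{n+1}]$ with $\tau_n<T$, and $I(v)=0$ if there are none. Up to time $v$, each relaxation stage contains at most $2R\Gamma W(1+v)^\gamma$ orders of the leader. Using \eqref{eq:range} cycle after cycle, we get
\begin{equation}\label{eq:I}
I(v)\le\iota+C\Gamma^2WR(1+v)^\gamma .
\end{equation}
The time spent outside waiting stages satisfies
\begin{equation}\label{eq:outside}
v-\Sigma(v)\le\Gamma R+\Gamma\big(I(v)+\Gamma+1\big).
\end{equation}
Thus $1+v\le\Sigma(v)+C\Gamma^3(\iota+WR(1+v)^\gamma)$. Since $\gamma\le1/2$ and $W^2R^2\le w$, Young's inequality yields
\begin{equation}\label{eq:v}
1+v\le C\Gamma^6w\big(1+\Sigma(v)\big).
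\end{equation}

\medskip\noindent\emph{(c) The follower's loss.} In each cycle apply \eqref{eq:dpp}, with equality for the leader. If the follower's memory at $t_{n+1}$ is the larger one, the replacement does not increase her value, by Lemma \ref{lem:memory}. If it is the smaller one and $t_{n+1}<T$, then $t_{n+1}\ge1$ and $\mathbf P(T-1)$ bounds the increase. There are at most $T+1$ cycles, and the two values agree at $t_\nu$. With $\ell'$ the follower's reward rate, we obtain
\begin{multline}\label{eq:chain}
V_T(i,\theta)-V_T(i+d,\theta)\\
\le\E\Big[\int_0^{t_\nu}e^{-rs}(\ell_s-\ell'_s)\dd s+\sum_{n<\nu}e^{-rt_{n+1}}Y(i_{t_{n+1}}+d_{n+1},\theta_{t_{n+1}})^{1+\eps}\xi_n\Big].
\end{multline}

Consider the spread income that the follower loses before $\tau_n$. On a side where she posts a zero spread, the loss rate is $\delta\lambda\le\Lambda-\lambda$, and $\Lambda-\lambda$ is the intensity of unmatched orders there. On a side where she withdraws, that intensity is $\lambda$, and the loss rate is
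\[
\lambda\log\frac\Lambda\lambda=\lambda\log\frac\varphi{2\lambda}+\lambda\log\frac{2\Lambda}\varphi\le\frac\varphi2+\frac{2\Lambda}\varphi\lambda .
\]
So the total loss rate is at most $\varphi/2$ plus $CW(\theta_{s-})$ times the intensity of unmatched orders. By compensation, the second part may be replaced in \eqref{eq:chain} by a single payment $CW_{\tau_n}$ at time $\tau_n$. The spread income lost during the relaxation is at most $Z_n$ by Lemma \ref{lem:copy}, and we charge it at $\tau_n$ as well.

Let $F_v$ be the undiscounted total, up to time $v$, of these charges, of the difference between the inventory penalties, and of the replacement costs. The integral $\int_{[0,t_\nu]}e^{-rv}\dd F_v$ is an average of values of $F$. Hence the right side of \eqref{eq:chain} is at most $\E\sup_{v\le t_\nu}F_v$.

By \eqref{eq:gain}, $F$ decreases at rate at least $\varphi/2$ during waiting stages. At other times up to $v$ it increases at rate at most $C\Gamma^2(I(v)+1)$. By \eqref{eq:outside}, these times contribute at most $C\Gamma^4(I(v)^2+R^2)$. The payments at the times $\tau_n$ total at most $C\Gamma^2W(1+v)^\gamma$. At a replacement time up to $v$, \eqref{eq:I} and the definition of $\Gamma_0$ give $Y\le C\Gamma^Cw(1+v)^{\gamma/\eps}$. Since $2\gamma/\eps=\eps$, we find from \eqref{eq:I} and \eqref{eq:v} that
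\[
F_v\le C\Gamma^C\iota^2+A\big(1+\Sigma(v)\big)^\eps-\frac\varphi2\Sigma(v),\qquad A=C\Gamma^Cw^\eps\big(W^2R^2+w^{1+\eps}\Xi\big).
\]
Maximizing over the value of $\Sigma(v)$ gives $\sup_vF_v\le C\Gamma^C\iota^2+C+CA^{1/(1-\eps)}$. By \eqref{eq:Gamma} and H\"older's inequality,
\[
\|A\|_{L^{1/(1-\eps)}}\le C\big(w^{1/2+3\eps}+w^{1-29\eps}\big)\le Cw^{1-29\eps}.
\]
Therefore $\E\sup_vF_v\le C\iota^2+Cw^{1-20\eps}\le C\big(\iota^2+Y_0(\theta)^{1-20\eps}\big)$.
\end{proof}

\subsubsection{The value of one order}

We call a control \emph{restoring} at time $s$ if
\begin{align*}
i_{s-}\ge1+Y_0(\theta_{s-})^{1/2}&\ \Longrightarrow\ \lambda^a_s\ge\mu\ \text{ and }\ \lambda^b_s\le\mu/2,\\
-i_{s-}\ge1+Y_0(\theta_{s-})^{1/2}&\ \Longrightarrow\ \lambda^b_s\ge\mu\ \text{ and }\ \lambda^a_s\le\mu/2 .
\end{align*}

\begin{lemma}\label{lem:order}
Assume $\mathbf P(T-1)$. Then $D_jV_{T'}\le CY$ on $\cS$ for all $T'\le T$. If $M$ exceeds a constant depending only on $\Phi,K,\varphi$, the optimal control for horizon $T$ is restoring at all times $s\le T-1$.
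\end{lemma}

\begin{proof}
The hypothesis passes to shorter horizons and the model is symmetric, so we estimate $D_bV_T(x)$. Write $Y=Y(x)$ and $R=Y^{1/2-3\eps}\ge1$. A leader starts from $x^{+b}$ and quotes optimally. A follower, with state $X'$, starts from $x$ and copies her until $R\wedge T$. Let $Z_*$ and $\xi$ be as in Lemma \ref{lem:copy}, and let $n$ be the number of the leader's orders in this period. By Lemma \ref{lem:unifmom}, $\|n\|_{L^q}\le C_qWR\le C_qY^{1/2-2\eps}$.

The follower loses at most $Z_*$ in spread income. We have $|i'_s-i|\le n$ and $1\le i_s-i'_s\le Z_*$, so
\[
(i'_s)^2-i_s^2\le-2(i_s-i'_s)\,i'_s\le-2i_++2Z_*(i_-+n).
\]
If $R<T$, we pass from $X_R$ to $X'_R$ by lowering the inventory one unit at a time and then lowering the memory. Lemma \ref{lem:inventory} and $\mathbf P(T-1)$ give
\[
V_{T-R}(X_R)-V_{T-R}(X'_R)\le CZ_*\big((i_-+n)^2+Y_0(\theta_R)^{1-20\eps}\big)+Y(i'_R,\theta_R)^{1+\eps}\xi .
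\]
Here $\|Y(i'_R,\theta_R)\|_{L^q}\le C_qY$ and $\|\xi\|_{L^2}\le CR^{-125\eps}\le CY^{-62\eps}$. So the right side has expectation at most $C(i_-^2+Y^{1-4\eps})$.

Let $e(u)=\int_0^ue^{-rs}\dd s$, and note that $e^{-rR}\le e(R)/R$. By \eqref{eq:dpp},
\begin{equation}\label{eq:Db}
D_bV_T(x)\le C(1+i_-^2)+e(R\wedge T)\big(-2\varphi i_++Ci_-+CY^{1/2-\eps}\big).
\end{equation}
As $e(R)\le Y^{1/2}$, the first assertion follows.

Now let $T\ge1$ and $i\ge Y_0(\theta)^{1/2}$. Then $CY^{1/2-\eps}\le2CM^{-\eps}i\le\varphi i$ for large $M$, and $e(R\wedge T)\ge e(1)\ge1/2$. So \eqref{eq:Db} gives
\begin{equation}\label{eq:restore}
D_bV_T(i,\theta)\le C-\varphi i/2,\qquad D_aV_T(i+1,\theta)\ge-D_bV_T(i,\theta)\ge\varphi i/2-C .
\end{equation}
The second estimate uses monotonicity in $\theta$. Since $W\le i$, the optimal bid intensity at $(i,\theta)$ is at most $(\mu+i)e^{C-\varphi i/2}$. Since $i\ge M^{1/2}$, this is at most $\mu/2$ for large $M$. For the same reason the optimal ask spread at $(i+1,\theta)$ is zero, so the ask intensity there is at least $\mu$. Apply this with horizon $T-s\ge1$.
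\end{proof}

\subsubsection{Moments of the inventory}

\begin{lemma}\label{lem:stable}
If a control is restoring at all times up to $T-1$, then for $s\le T$ and $q\ge1$,
\[
\|i_s^2\|_{L^q}\le C_q\big(i^2+Y_0(\theta)^{1+\eps/2}\big).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:unifmom}, the last unit of time changes the inventory by at most $C_qW$ in $L^q$. So let $s\le T-1$. Put $Q_v=1+Y_0(\theta_v)^{1/2}$. Let $u$ be the supremum of the times $v\in(0,s]$ with $i_{v-}<Q_v$, and $u=0$ if there are none. On $(u,s]$ we have $\lambda^a\ge\mu$ and $\lambda^b\le\mu/2$. Consequently, path by path,
\[
i_s\le i_++1+\sup_{v\le s}\Big(Q_v-\frac\mu4(s-v)\Big)+\zeta,
\]
where
\[
\zeta=\sup_{v\le s}\Big[\pi^b\big((v,s]\times[0,\mu/2]\big)-\pi^a\big((v,s]\times[0,\mu]\big)+\frac\mu4(s-v)\Big].
\]
In reversed time, $\zeta$ is the supremum of a L\'evy process with bounded jumps and mean $-\mu/4$. It has exponential tails, uniformly in $s$.

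With the notation of Lemma \ref{lem:unifmom}, $Q_v\le1+Y_0(\theta)^{1/2}\Gamma_s^{1/(2\eps)}(1+s-v)^{\eps/4}$. By Young's inequality the supremum involving $Q_v$ is at most
\[
C+C\big(Y_0(\theta)^{1/2}\Gamma_s^{1/(2\eps)}\big)^{1/(1-\eps/4)} .
\]
Since $1/(1-\eps/4)\le1+\eps/2$, this bounds the positive part of $i_s$. The negative part is symmetric.
\end{proof}

\subsubsection{Closing the induction}

Assume $\mathbf P(T-1)$ and let $0\le\theta'\le\theta$. The bracket in \eqref{eq:memory} lies between $0$ and the deterministic quantity $(\theta^j-\theta'^j)(s)$. By Lemma \ref{lem:order}, $H(D_jV_{T-s}(X'_s))\le CY(X'_s)\le CY(X_s)$. Lemmas \ref{lem:order}, \ref{lem:stable} and \ref{lem:unifmom} now give
\begin{equation}\label{eq:close}
V_T(i,\theta)-V_T(i,\theta')\le C\sup_{s\le T}\E\big[Y(X_s)\big]\,\|\theta-\theta'\|_1\le C\big(i^2+Y_0(\theta)^{1+\eps/2}\big)\|\theta-\theta'\|_1 .
\end{equation}
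The same holds for shorter horizons. The last coefficient is at most $CM^{-\eps/2}Y(i,\theta)^{1+\eps}$, and $C$ does not depend on $M$. Fix $M$ so large that Lemma \ref{lem:order} applies and $CM^{-\eps/2}\le1$. Then $\mathbf P(T)$ holds, and by induction it holds for every $T$.

Take $q_0=2/\eps$. Inequality \eqref{eq:lip} follows from Lemma \ref{lem:inventory}, from \eqref{eq:close} applied to $\theta$ and $\theta\wedge\theta'$, and from monotonicity. It implies $|D_jV_T|\le C\omega$, which bounds the spreads. Lemmas \ref{lem:stable} and \ref{lem:unifmom} bound the moments of $\omega(X_s)$.\qed

\subsection{Proof of Theorem \ref{th:main} (ii)--(v)}

\paragraph{Point (ii).} By Lemma \ref{lem:unifmom}, $\E|\ell_s|\le C_x(1+s)^2$ for every control. So for $r\in(0,1]$ the limit $V^r=\lim_{T\to\infty}V^r_T$ exists. Withdrawing both quotes gives $V^r(0)\ge0$. The bound $\E\ell_s\le\E(\Lambda^a_s+\Lambda^b_s)\le C$ gives $rV^r(0)\le C$. Equation \eqref{eq:HJB}, estimate \eqref{eq:lip} and dominated convergence yield
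\begin{equation}\label{eq:disc}
V^r(x)=e^{-rs}V^r(S_sx)+\int_0^se^{-rv}\cH V^r(S_vx)\dd v .
\end{equation}

The functions $V^r-V^r(0)$ are pointwise bounded. They are equi-Lipschitz on each set $\{\omega\le n\}$, and these sets are separable for the $L^1$ distance. A diagonal argument gives a sequence $r_n\to0$ such that $V^{r_n}-V^{r_n}(0)\to h$ pointwise on $\cS$ and $r_nV^{r_n}(0)\to\eta$. The function $h$ is Borel, nondecreasing in $\theta$, and satisfies \eqref{eq:lip}. Passing to the limit in \eqref{eq:disc} gives \eqref{eq:erg}. At $x=0$ this equation reads $\eta=\mu\sum_jH(D_jh(0))$, so $\eta>0$.

\paragraph{Point (iii).} Lemma \ref{lem:dynkin} with $u=h$, $f=\cH h-\eta$ and $r=0$ gives, for every control,
\begin{equation}\label{eq:identity}
J_T(x;\delta)=\eta T+h(x)-\E h(X_T)-\E\int_0^T\sum_j\Lambda^j_s\Psi\big(\delta^j_s,D_jh(X_s)\big)\dd s .
\end{equation}
Monotonicity and \eqref{eq:lip} imply
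\begin{equation}\label{eq:hgrowth}
-C|i|^3\le h(i,0)\le h(i,\theta)\le C\omega(i,\theta)\big(|i|+\|\theta\|_1\big).
\end{equation}
For the control $\delta^T$, point (i) and \eqref{eq:hgrowth} give $\E h(X^T_T)\ge-C_x$. Hence $V^0_T(x)\le\eta T+C_x$.

For any control, Lemma \ref{lem:unifmom} shows that $\Theta=\|\theta_T\|_1$ satisfies
\begin{equation}\label{eq:mass}
\|\Theta\|_{L^2}\le\|\theta\|_1+CW\sum_{0\le k\le T}\bar K(k)\le C_x\big(1+\kappa(T)\big).
\end{equation}
The inequalities \eqref{eq:restore} pass to the limit, so $\delta^\infty$ is restoring at all times. Under this control, Lemma \ref{lem:stable}, \eqref{eq:hgrowth} and \eqref{eq:mass} give $\E h(X_T)\le C_x(1+\kappa(T))$. The last term of \eqref{eq:identity} vanishes for $\delta^\infty$, which proves the lower bound.

\paragraph{Point (iv).} By (iii) and the bound $\E h(X^T_T)\ge-C_x$, the last expectation in \eqref{eq:identity} is $o(T)$ for $\delta=\delta^T$. With $\delta^*=(1-I)_+$ and $u=\delta-\delta^*$, a direct computation gives
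\[
\Psi(\delta,I)\ge e^{-\delta^*}\big(1-(1+u)e^{-u}\big)\ge c\,e^{-\delta^*}\min(u^2,1).
\]
Consider the probability measure $T^{-1}\dd s\otimes\dd\Pp$ on $[0,T]\times\Omega$. By (i) and (ii), the fourth moments of $\delta^T_s$ and $\delta^\infty(X^T_s)$ under this measure are bounded uniformly in $T$. Since $\Lambda^j\ge\mu$, their difference tends to zero in probability, and hence in mean square.

\paragraph{Point (v).} Only the first inequality remains, and we may assume $K\ne0$ and $T\ge1$. Apply Lemma \ref{lem:memory} with the optimal process started from $(i,0)$ and with $(i,\theta)$ as the second state. For any horizon $T'$,
\[
V^r_{T'}(i,\theta)-V^r_{T'}(i,0)\ge c\sum_j\int_0^{T'}e^{-rs}\theta^j(s)\,\E H\big(D_jV^r_{T'-s}(X'_s)\big)\dd s .
\]
By (i), $\E|D_jV^r_{T'-s}(X'_s)|\le C\omega(i,\theta)$. Use $H(I)\ge e^{-1-|I|}$ and Jensen's inequality, and let $T'\to\infty$ and then $r=r_n\to0$. This gives
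\begin{equation}\label{eq:hlower}
h(i,\theta)-h(i,0)\ge c\,e^{-C\omega(i,\theta)}\|\theta\|_1 .
\end{equation}

Under $\delta^T$ we have $\E\lambda^a_s\ge\mu\exp(-\E\delta^{T,a}_s)\ge c_x$. Therefore
\[
\E\Theta\ge\int_0^T\bar K(T-s)\,\E\lambda^a_s\,\dd s\ge c_x\kappa(T).
\]
By (i), \eqref{eq:mass} and $\kappa(T)\ge\kappa(1)>0$, we also have $\E[\omega(X^T_T)\Theta]\le C_x\kappa(T)$. Jensen's inequality under the measure $\Theta\,\dd\Pp/\E\Theta$ gives
\[
\E\big[e^{-C\omega(X^T_T)}\Theta\big]\ge\E\Theta\,\exp\Big(-C\,\frac{\E[\omega(X^T_T)\Theta]}{\E\Theta}\Big)\ge c_x\kappa(T).
\]
With \eqref{eq:hgrowth} and \eqref{eq:hlower}, this shows that $\E h(X^T_T)\ge c_x\kappa(T)-C_x$. We conclude by \eqref{eq:identity}.\qed

\subsection{Proof of Proposition \ref{prop:super}}

Let $\rho\le1$. Starting from $0$, we have $\E\int_0^T\Lambda^j_s\dd s\le\mu T+\rho\,\E\int_0^T\lambda^j_s\dd s$. Since $\delta^j\lambda^j\le\Lambda^j-\lambda^j$, each side earns at most $\mu T$ on average. Withdrawing both quotes earns zero.

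Let $\rho>1$, and denote Laplace transforms by a hat. Choose $\chi\in(0,1/2)$ and $\vartheta>0$ with $\vartheta(1+\chi)<1<\vartheta(1-2\chi)\rho$. Then choose $z>0$ with $\vartheta(1-2\chi)\hat K(z)=1$. Post zero spreads on a short interval $[0,u]$. With positive probability exactly $n$ orders arrive on each side. If this does not happen, withdraw both quotes for good, at an expected cost $O(T)$.

If it happens, then $i_u=0$ and $\|\theta^j_u-nK\|_1\le n\sup_{v\le u}\|S_vK-K\|_1$. We condition on this event and restart the clock at $u$. Taking $n$ large and then $u$ small, the function $m(s)=\E\min_j\theta^j_u(s)$ satisfies $2\hat m(z)>\|K\|_\infty/(\chi z)$. From then on choose the spreads so that
\[
\lambda^a_s=\vartheta(1+\chi\operatorname{sgn}i_{s-})\min_j\Lambda^j_s,\qquad\lambda^b_s=\vartheta(1-\chi\operatorname{sgn}i_{s-})\min_j\Lambda^j_s .
\]
These spreads are at least $-\log(\vartheta(1+\chi))>0$. Let $f(s)=\E(\lambda^a_s+\lambda^b_s)$. Separating the drift and the martingale part of the inventory,
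\[
\E\Big|\int_{(0,s)}K(s-v)\dd i_v\Big|\le\chi K*f(s)+\big(\|K\|_\infty K*f(s)\big)^{1/2}\le2\chi K*f(s)+\frac{\|K\|_\infty}\chi .
\]
Using $2\min(y,y')=y+y'-|y-y'|$, we obtain
\[
f\ge\vartheta\big(2m+(1-2\chi)K*f-\|K\|_\infty/\chi\big).
\]
If $\hat f(z)$ were finite, this would give $\hat f(z)>\hat f(z)$. So it is infinite, and $\limsup_T T^{-1}\log\E N_T\ge z$.

The inventory $\mathsf i_k$ after $k$ orders is a nearest-neighbour walk with drift $\chi$ towards the origin. Its moments are bounded in $k$, so $\sup_{k\ge1}\mathsf i_k^2/\sqrt k$ is square integrable. Hence $\E\sup_{s\le T}i_s^2\le C(\E N_T)^{1/2}$. The expected reward is at least $c\,\E N_T-CT(\E N_T)^{1/2}$, and the result follows.\qed

\appendix

\section{A priori estimates for controlled Hawkes processes}\label{app}

We use the cluster representation of \cite{HO}. A linear Hawkes process with a nonnegative kernel $K$ is a union of independent clusters, whose roots form a Poisson process with the baseline intensity. In a cluster, a point at time $v$ has children according to a Poisson process of intensity $K(\cdot-v)$. If $\|K\|_1<1$, the size $Z$ of a cluster is the total progeny of a subcritical Galton-Watson process with Poisson offspring. It has an exponential moment.

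\subsection{Moments on a fixed horizon}

\begin{lemma}\label{lem:finitemom}
Under Assumption F, for every $q\ge1$, uniformly in the control and in the initial time $t$,
\[
\Big\|N(t,T]+\sup_{t\le s\le T}\|X_s\|+\sum_j\int_t^T|\theta^j_s(0)|\dd s\Big\|_{L^q}\le C_{q,T}(1+\|x\|).
\]
\end{lemma}

\begin{proof}
Each $N^j$ is contained in the linear Hawkes process, built from $\pi^j$, with baseline $C(1+|\theta^j|)$ and kernel $C|K|$. Choose $u>0$ with $C\int_0^u|K|\le1/2$. Consider an interval of length $u$ that is preceded by $n$ points. The number of points in it is dominated by the total progeny of a Galton-Watson process with Poisson$(1/2)$ offspring and a Poisson number of ancestors of mean $C(u+\|\theta\|_1+n\|K\|_1)$. Induction over finitely many such intervals bounds the moments of $N(t,T]$. The other terms are at most $C(\|x\|+N(t,T]+\sup_s|P_s|)$, and the moments of $\sup_s|P_s|$ are standard.
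\end{proof}

\subsection{The effect of one unmatched order}

In the rest of the appendix Assumption L holds with $\alpha\le1$.

\begin{lemma}\label{lem:copy}
Let $R\ge1$. Suppose that at a stopping time $\tau$ two memories differ by $K$ on side $j$ and agree on the other side. Suppose that both market makers post the same spreads until $(\tau+R)\wedge T$. Then all unmatched orders in this period are on side $j$ and go to the one with the larger memory.

Let $Z_*$ be one plus their number. Let $\xi$ be the $L^1$ distance between the memories at $\tau+R$ if $\tau+R<T$, and $\xi=0$ otherwise. Then, given $\cF_\tau$, $Z_*$ is stochastically dominated by $Z$. Moreover, denoting the two intensities on side $j$ by $\lambda\ge\lambda'$,
\[
\E[\xi^2\,|\,\cF_\tau]^{1/2}\le CR^{-\alpha/8},\qquad\int_\tau^{(\tau+R)\wedge T}\delta^j_s(\lambda_s-\lambda'_s)\dd s\le Z_* .
\]
\end{lemma}

\begin{proof}
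Since $\Phi$ is nondecreasing and $K\ge0$, the order between the memories is preserved. This proves the first assertion. Since $\Phi$ is $1$-Lipschitz,
\[
0\le\lambda_s-\lambda'_s\le e^{-\delta^j_s}\sum_vK(s-v),
\]
where $v$ runs over $\tau$ and the unmatched orders in $(\tau,s)$. The bound on the integral follows from $\delta e^{-\delta}\le1$ and $\rho<1$.

The unmatched orders are the points of $\pi^j$ between the graphs of $\lambda'$ and $\lambda$. Shift the points above $\lambda'$ down by the predictable amount $\lambda'_s$. The resulting measure has Lebesgue compensator. After $\tau$ it is therefore a Poisson measure independent of $\cF_\tau$. Build from it, by thinning, a cluster rooted at $\tau$. By induction on the points, this cluster contains all the unmatched orders.

Measure time from the root. Then $Z_*\le Z$ and $\xi\le L=\sum_{v\le R}\bar K(R-v)$, where the sum is over the cluster. Also $L\le Z$. The mean of $L$ is the expected number of points born after $R$ from a parent born before $R$. By Markov's inequality and the subadditivity of $s\mapsto s^{\alpha/2}$,
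\[
\E L\le\sum_{n\ge1}\int_R^\infty K^{*n}(s)\dd s\le R^{-\alpha/2}\sum_{n\ge1}n\rho^{n-1}\int_0^\infty s^{\alpha/2}K(s)\dd s\le CR^{-\alpha/2}.
\]
Finally $\E L^2\le(\E L)^{1/2}(\E Z^3)^{1/2}\le CR^{-\alpha/4}$.
\end{proof}

\subsection{Moments uniform in time}

Controls are extended beyond their horizon by withdrawing both quotes.

\begin{lemma}\label{lem:unifmom}
Let $\gamma>0$. Consider any control started at time $0$ from $(i,\theta)\in\cS$, and write $W=W(\theta)$. For $s\ge0$ put
\[
\Gamma_s=\sup_{v\ge0}\frac{W(\theta_v)+N(v,v+1]}{W\,(1+|v-s|)^\gamma}.
\]
Then $\|\Gamma_s\|_{L^q}\le C_{q,\gamma}$ for all $q\ge1$, uniformly in $s$, in the initial state and in the control.
\end{lemma}

\begin{proof}
Each $N^j$ is contained in a linear Hawkes process with baseline $\mu+W$ and kernel $K$. Let $\mathcal C$ be a cluster rooted at $0$, and let $q$ be an integer. The $q$-th cumulant of the number of points of this Hawkes process in a unit interval is at most
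\[
(\mu+W)\int_\R\E\big[\mathcal C(u,u+1]^q\big]\dd u\le(\mu+W)\,\E Z^q .
\]
Hence $\|N(v,v+1]\|_{L^q}\le C_qW$ for every $v$. The decay of $K$ gives
\[
\sup_{n\le v\le n+1}W(\theta_v)\le W+C\sum_{k=0}^n(1+k)^{-1-\alpha}N(n-k,n-k+1].
\]
So the supremum of the numerator of $\Gamma_s$ over $[n,n+1]$ has $L^q$ norm at most $C_qW$. Take $q>1/\gamma$ and sum the $q$-th powers over $n$, with weights $(1+|n-s|)^{-q\gamma}$. Smaller values of $q$ follow by H\"older's inequality.
\end{proof}

\end{document}
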